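# A Short Convergence Proof for Gradient Descent with Penalty Term for Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding and Wang proved that gradient descent with a quadratic penalty, applied to a recurrent neuron, decreases the error, keeps the weights bounded and drives the gradient to zero. They also showed that the weights converge when there are finitely many stationary points. This paper gives a short, self-contained proof of their theorem, with the same assumptions and no smaller range of learning rates. It rests on one observation: having two bounded derivatives is a property preserved by every operation used to build the network. No formula for the derivatives of the network is needed. A few more lines show that the assumed bound on the feedback weight is automatic for small learning rates.

**Keywords:** *recurrent neuron, gradient descent, weight decay, descent inequality, convergence*

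## 1. Introduction

A recurrent neural network feeds its output back into its input, so each weight affects the error through many time steps. Gradient training of such networks was described by Williams and Zipser [2], and Kuan, Hornik and White [3] analyzed online training by stochastic methods. For batch training on finitely many samples, Xu, Li and Wu [4, 5] proved deterministic convergence under boundedness assumptions on the weights. Ding and Wang [1] added a quadratic penalty and assumed a bound on the feedback weight alone. Their proof unrolls the derivative of the output in time, expands the increment of the neuron's input, estimates three families of remainders, and quotes a lemma on the convergence of sequences.

The closest alternative I know combines three standard results:

1. The gradient of a recurrent network's error is Lipschitz on compact convex sets of weights. Ribeiro *et al.* [6, Theorem 1] prove this by propagating derivatives through time; related estimates appear in [7, 8].
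2. For a small learning rate, the iterates stay in a bounded level set and the descent inequality applies (see [9] and [10, Section 2.3]).
3. A bounded sequence in Euclidean space whose steps tend to zero has a connected set of cluster points (Ostrowski [11]).

Because this route works on a compact set, its smoothness constant depends on the whole initial vector and on the penalty coefficient. The constant in [1] depends only on the activation, the samples and the bound on the feedback weight.

The proof below works on the unbounded slab where only the feedback weight is restricted. The input weights enter only as a linear term inside the activation, so their size is irrelevant. The product and chain rules then replace the estimates through time. The iterates lie in the slab by hypothesis, so the theorem needs no confinement argument. Rounding each iterate to a nearest stationary point replaces the connectedness theorem.

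The contribution is this shorter proof, and its individual tools are classical. Closure of bounded Lipschitz functions under sums and products is an auxiliary step in [6, Appendix B.2]. The descent inequality and its use in proving (a) and (b) below are textbook material [9]. The rounding argument is an elementary form of the finite case of Ostrowski's theorem, and Corollary 1 adapts the level-set idea of [9].

Section 2 fixes the model, Section 3 states the results, and Section 4 proves them. Section 5 gives an example showing that the learning rate must be restricted.

## 2. Network Structure and Learning Method with Penalty

The model is that of [1]. The weight vector is $w=(w_0,w_1,\dots,w_P)\in\mathbb R^{P+1}$, where $w_0$ is the feedback weight. The samples consist of inputs $\xi^j\in\mathbb R^P$ and targets $O^j\in\mathbb R$ for $1\le j\le J$. Given an activation $g:\mathbb R\to\mathbb R$, the outputs are the functions of $w$ defined by

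$$\zeta^0=0,\qquad \zeta^j=g\bigl(w_0\zeta^{j-1}+\ell^j\bigr),\qquad\text{where }\ \ell^j(w)=\sum_{i=1}^P w_i\xi_i^j. \tag{1}$$

With a penalty coefficient $\lambda>0$ and the Euclidean norm, the error function is

$$E(w)=F(w)+\lambda\|w\|^2,\qquad F=\frac12\sum_{j=1}^J\bigl(O^j-\zeta^j\bigr)^2. \tag{2}$$

Write $E_w$ for its gradient. From an initial vector $w^0$, training with learning rate $\eta>0$ produces the sequence

$$w^{m+1}=w^m-\eta E_w(w^m),\qquad m=0,1,2,\dots \tag{3}$$

## 3. Main Results

The assumptions are those of [1].

**(A1)** The function $g$ is twice differentiable, and $g$, $g'$, $g''$ are bounded on $\mathbb R$.

**(A2)** There is $B>0$ such that $|w_0^m|\le B$ for all $m$.

**Remark.** Condition (4) below is missing from the statement of the theorem in [1], but is imposed in its proof as inequality (24). Section 5 shows that it cannot be dropped.

**Theorem 1.** *Assume (A1). For each $B>0$ there is a constant $C\ge0$, depending only on $B$, $g$ and the samples, with the following property. Let $\lambda>0$ and $w^0\in\mathbb R^{P+1}$ be arbitrary, let*

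$$0<\eta<\frac1{C+\lambda}, \tag{4}$$

*and suppose that the sequence (3) satisfies (A2) with bound $B$. Then:*

*(a) $E(w^{m+1})\le E(w^m)$ for all $m$.*

*(b) $E(w^m)$ converges to some $E^*\ge0$, and $\|E_w(w^m)\|\to0$.*

*(c) There is $M>0$ such that $\|w^m\|\le\sqrt{E(w^m)/\lambda}\le M$ for all $m$.*

*(d) If the sequence lies in a closed bounded set $D$ for which $D_0=\{w\in D: E_w(w)=0\}$ is finite, then it converges to a point of $D_0$.*

In the terminology of [1], (b) is weak convergence and (d) is strong convergence. Assumption (A2) concerns a sequence that itself depends on $\eta$, so it is not evident that (A2) and (4) can be met together. The following supplement shows that they always can.

**Corollary 1.** *Assume only (A1). For every $\lambda>0$ and $w^0$ there is $\eta_0>0$ such that (A2) and (a)–(d) hold whenever $0<\eta<\eta_0$.*

## 4. Proofs

Fix $B>0$ and consider the convex slab $\Omega=\{w:|w_0|\le B\}$. For a unit vector $v$, let $\partial f(w)$ and $\partial^2f(w)$ be the first and second derivatives of $t\mapsto f(w+tv)$ at $t=0$. Call a continuously differentiable function $f:\mathbb R^{P+1}\to\mathbb R$ *controlled* if it is twice differentiable along every line and $f$, $\partial f$, $\partial^2f$ are bounded uniformly over $w\in\Omega$ and $\|v\|=1$.

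**Lemma 1.** *Under (A1), the function $F$ is controlled.*

**Proof.** Constants and the coordinate $w_0$ are controlled. Sums and products of controlled functions are controlled, by linearity and the product rule. If $f$ is controlled and $\ell$ is linear, then $u=g(f+\ell)$ is controlled as well. Indeed, $u$ is bounded by (A1), and so are

$$\partial u=g'(f+\ell)\,\bigl(\partial f+\ell(v)\bigr),\qquad \partial^2u=g''(f+\ell)\,\bigl(\partial f+\ell(v)\bigr)^2+g'(f+\ell)\,\partial^2f.$$

By (1) and (2), $F$ is obtained from constants and $w_0$ by finitely many of these operations. ∎

**Proof of Theorem 1.** By Lemma 1, choose $C\ge0$ such that

$$\partial^2F(w)\le 2C\qquad\text{for all } w\in\Omega,\ \|v\|=1. \tag{5}$$

This choice involves only $B$, $g$ and the samples. Then $\partial^2E\le2(C+\lambda)$ on $\Omega$. Whenever $w$ and $w+h$ lie in $\Omega$, so does the segment between them, and Taylor's formula with Lagrange remainder gives

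$$E(w+h)\le E(w)+E_w(w)\cdot h+(C+\lambda)\|h\|^2.$$

By (A2) we may take $w=w^m$ and $h=-\eta E_w(w^m)$. This yields

$$\gamma\,\|E_w(w^m)\|^2\le E(w^m)-E(w^{m+1}), \tag{6}$$

where $\gamma=\eta\bigl(1-\eta(C+\lambda)\bigr)$ is positive by (4).

(a) This is immediate from (6).

(b) The sequence $E(w^m)$ is nonincreasing and nonnegative, so it has a limit $E^*\ge0$. Hence the right side of (6) tends to zero, and so does the left.

(c) We have $\lambda\|w^m\|^2\le E(w^m)\le E(w^0)$. Take $M=1+\sqrt{E(w^0)/\lambda}$.

(d) By compactness of $D$, every subsequence of $\{w^m\}$ has a cluster point in $D$. By (b) and the continuity of $E_w$, that point lies in $D_0$. Thus $D_0$ is nonempty and $\operatorname{dist}(w^m,D_0)\to0$. Let $z^m$ be a point of $D_0$ nearest to $w^m$. Then

$$\|z^{m+1}-z^m\|\le\|z^{m+1}-w^{m+1}\|+\eta\|E_w(w^m)\|+\|w^m-z^m\|\longrightarrow0.$$

Since $D_0$ is finite, $z^m$ is eventually equal to a single point $w^*\in D_0$. Therefore $w^m\to w^*$. ∎

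**Remark.** No learning rate allowed by [1] is lost. Formulas (19), (21) and (22) of that paper produce a constant $C$ such that

$$F(w+h)-F(w)-F_w(w)\cdot h\le C\|h\|^2,$$

using only that $w$ and $w+h$ lie in $\Omega$. Put $h=\pm tv$, with the sign chosen so that $w+h\in\Omega$ for small $t>0$. Dividing by $t^2$ and letting $t\to0$ gives (5). So their constant is an admissible choice in the proof above.

**Proof of Corollary 1.** Take $B=1+\sqrt{E(w^0)/\lambda}$ and $C$ as in (5). By Lemma 1 there is $K\ge0$ with $|\partial F/\partial w_0|\le K$ on $\Omega$. Set $\eta_0=1/(C+K+\lambda)$ and let $0<\eta<\eta_0$, so that (4) holds.

Suppose that $E(w^m)\le E(w^0)$, as is the case for $m=0$. Then $|w_0^m|\le B-1$. Since $\eta\lambda<1$ and $\eta K<1$, equation (3) gives

$$|w_0^{m+1}|\le|1-2\eta\lambda|\,|w_0^m|+\eta K\le B.$$

Thus $w^m$ and $w^{m+1}$ both lie in $\Omega$, so (6) holds for this $m$, and $E(w^{m+1})\le E(w^0)$. By induction (A2) holds with bound $B$, and Theorem 1 applies. ∎

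## 5. Numerical Example

The following example can be computed exactly. Take $P=J=1$, $\xi^1=0$, $O^1=1/2$ and $g(t)=1/(1+e^{-t})$. Then $F\equiv0$, so (5) holds with $C=0$ and condition (4) reads $0<\eta<1/\lambda$. Starting from $w^0=(0,1)$,

$$w^m=\bigl(0,(1-2\eta\lambda)^m\bigr),\qquad E(w^m)=\lambda(1-2\eta\lambda)^{2m}.$$

Assumptions (A1) and (A2) hold for every $\eta$, and the origin is the only stationary point.

**Table 1. Effect of the learning rate**

| Learning rate | Weights | Conclusions |
|---|---|---|
| $0<\eta<1/\lambda$ | converge to $0$ | (a)–(d) hold |
| $\eta=1/\lambda$ | alternate between $(0,1)$ and $(0,-1)$ | (b) and (d) fail |
| $\eta>1/\lambda$ | are unbounded | (a), (b) and (c) fail |

In this example, (4) is exactly the range of learning rates for which the conclusions of Theorem 1 hold.
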